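# Short Proofs for Rebounding Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rebounding bandits, an arm loses value when it is played and recovers when it is rested. Leqi, Kılınç-Karzan, Lipton and Montgomery introduced the model and proved two main theorems. The greedy policy is optimal for identical deterministic arms, and the Explore-Estimate-Plan algorithm (EEP) has lookahead regret $O(K^{1/2}T^{2/3}\log T)$ under unknown stochastic dynamics. We give short, self-contained proofs of both. For the first, we cut the horizon into random intervals and observe that cyclic play minimizes repetitions in every interval at once. For the second, we bound the four scalar averages that appear in the formula for a regression line. The algorithm is unchanged, and the bound improves to $O(T^{2/3}\sqrt{K\log 2K})$, valid for every horizon.

## 1 Introduction

A recommender that keeps serving a user's favorite item may wear that item out. It must therefore decide how to space its recommendations, often without knowing how quickly the user tires or recovers. Leqi et al. [1] capture this problem with *rebounding bandits*, in which each of $K$ arms carries a satiation level that rises with use and decays geometrically.

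Their two main results concern planning and learning, and both have long proofs. Greedy optimality is proved by an exchange argument that rewrites the tail of a policy in three cases, with an auxiliary invariant to handle switches between cases. The regret bound is proved by adapting the block martingale small-ball method of [2] to affine systems.

We prove both results from first principles. Our contributions are:

- (i) a proof of greedy optimality by one averaging identity (§4);
- (ii) an elementary error bound for the least squares estimator used by EEP (§6.2);
- (iii) a resulting short proof of the regret bound, without the factor $\log T$ or a lower limit on $T$ (§6.3).

The proofs are in Appendices A and B. They invoke no result of [1] or of any other cited paper.

## 2 Related Work

We know of no earlier proofs of the two theorems other than those in [1]. Recent work obtains $\widetilde O(\sqrt T)$ regret in a related model with latent linear dynamics [3], but it analyzes a different, optimistic algorithm.

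Our planning argument borrows the representation of the exponential kernel as the probability that two points share a cell of a random partition. This is the idea behind random binning [4] and the Mondrian kernel [5]. The accompanying count, that balanced classes contain the fewest pairs, is familiar from Turán's theorem. Optimality of even spacing under repulsion is also a classical theme in statistical physics [6]; see [7] for an argument based on overlapping intervals.

Our estimation argument follows a known pattern for scalar autoregressions *without* an intercept. An exponential martingale controls the numerator of the error, and a Laplace transform controls the denominator. Versions of this pattern appear in [8, 9, 10, 11] and in the scalar analysis of [2]. The passage from model error to regret is the usual explore-then-commit comparison, which [1] also uses.

**Key Differences.** For planning, we compare cyclic play directly with an arbitrary sequence, so no policy is modified and no cases arise. For learning, [1] combines a Paley–Zygmund estimate, a small-ball lemma with random thresholds, a choice of block length and a matrix upper bound, and inserts these into the proof of a general regression theorem from [2]. We center the trajectory at its fixed point, after which the intercept costs only two Gaussian tail bounds. The small-ball analysis is replaced by the fact that the Gaussian density is bounded. We also never need the estimate of $\lambda_k$ to be accurate, which lets us include arms with $\gamma_k=0$.

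## 3 Rebounding Bandits Problem Setup

We use the model of [1]. Arm $k\in[K]=\{1,\dots,K\}$ has a base reward $b_k$, a retention factor $\gamma_k\in[0,1)$ and an influence factor $\lambda_k\ge0$. At each time $t\in[T]$ the learner pulls one arm $\pi_t$. The satiation $s_{k,t}$ is zero up to and including the first pull of arm $k$. From then on,

$$s_{k,t+1}=\gamma_k\big(s_{k,t}+\mathbf 1\{\pi_t=k\}\big)+z_{k,t},\tag{1}$$

where the $z_{k,t}$ are independent $\mathcal N(0,\sigma_z^2)$ variables. Pulling arm $k$ at time $t$ pays $b_k-\lambda_ks_{k,t}$.

For a fixed pull sequence $\pi$, taking means in (1) removes the noise. The expected reward at time $t$ is therefore

$$\mu_t(\pi)=b_k-\lambda_k\sum_{i<t}\gamma_k^{\,t-i}\,\mathbf 1\{\pi_i=k\},\qquad k=\pi_t.\tag{2}$$

We write $G_T(\pi)=\sum_{t\le T}\mu_t(\pi)$.

**Additional Notation.** All values of (2) lie in an interval of length

$$R:=\max_kb_k-\min_kb_k+\max_k\frac{\lambda_k\gamma_k}{1-\gamma_k}.$$

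As in [1], constants in regret bounds may depend on the reward range, on $\sigma_z$ and on the worst of the pairs $(\gamma_k,\lambda_k)$. They do not otherwise depend on $K$, and they do not depend on the horizon, the window or the confidence level.

## 4 Planning with Known Dynamics

In this section $\sigma_z=0$. The greedy policy pulls an arm of largest current reward, with ties going to the lowest index.

**Assumption 1.** All arms have the same parameters $(b,\gamma,\lambda)$.

**Theorem 1** ([1, §4.2]). *Under Assumption 1, the greedy policy maximizes $G_T$ for every horizon $T$.*

**Remark 1.** The proof compares greedy with every individual pull sequence. It therefore covers randomized and adaptive competitors, also when independent mean-zero noise is added to the rewards. It works for any tie-breaking rule.

## 5 Learning with Unknown Dynamics: Preliminaries

Now let $\sigma_z>0$ and let the parameters be unknown. The $w$-step lookahead regret [1, 12] divides $[T]$ into consecutive episodes of length $w$, the last possibly shorter. At the start of each episode, the state is reset to the noise-free state determined by the learner's past pulls. The learner's expected reward in the episode is then compared with that of the best fixed sequence of arms.

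EEP fixes its pulls for an episode before the episode begins. Taking means in (1) from the reset state shows that both expected rewards are given by (2). If $\pi$ is the sequence EEP plays, its regret is thus

$$\mathrm{Reg}^w(T)=\sum_{\text{episodes }I}\ \max_{\pi'}\ \sum_{t\in I}\big(\mu_t(\pi')-\mu_t(\pi)\big),\tag{3}$$

where $\pi'$ ranges over the sequences that agree with $\pi$ before $I$. This quantity is random through the exploration data. The proof in [1] bounds its mean; we bound its mean and its tail.

**Remark 2** (the reset state). The formula for the reset state in [1, §5.2] prints a noise-free reward in the coordinate that stores a satiation influence. We read it as the noise-free satiation influence. This gives (3), which is the quantity bounded in [1, Appendix E.1].

## 6 Explore-Estimate-Plan

### 6.1 The Exploration Phase

Let $w\le T^{2/3}$. EEP pulls each arm $n+1$ times in a row, pads with fixed pulls until an episode ends at some time $\tau$, and plans from then on.

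In [1], $\tau$ is the least multiple of $w$ exceeding $T^{2/3}$, and $n=\lfloor\tau/K\rfloor$. These pulls overrun $\tau$ by at most $K$ steps, so one must either lower $n$ by one or postpone planning to the next episode boundary. Both conventions satisfy

$$n\ge T^{2/3}/K-2,\qquad \tau\le 3T^{2/3}+K,\tag{4}$$

and we use nothing else about $n$ and $\tau$.

Fix an arm and drop its index. Its first reward is exactly $b$. Let $x_j$ be $b$ minus its $j$-th reward. By (1),

$$x_1=0,\qquad x_{j+1}=\gamma x_j+d+\sigma\xi_j\quad(j\in[n]),\tag{5}$$

where $d=\lambda\gamma$, $\sigma=\lambda\sigma_z$, and the $\xi_j$ are independent standard Gaussians.

### 6.2 Estimating the Satiation Dynamics

EEP chooses $(\widehat\gamma,\widehat d)$ to minimize $\sum_{j\le n}(x_{j+1}-\widehat\gamma x_j-\widehat d)^2$ and sets $\widehat\lambda=|\widehat d/\widehat\gamma|$. We take $\widehat\lambda=0$ if $\widehat\gamma=0$.

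**Theorem 2.** *Suppose $\sigma>0$ and $n\ge2$. Put $m=d/(1-\gamma)$ and $\kappa=(1+m^2/\sigma^2)/(1-\gamma)^2$. For every $\varepsilon\in(0,\frac14]$, with probability at least $1-8e^{-n\varepsilon^2/(8\kappa)}$,*

$$|\widehat\gamma-\gamma|\le5\varepsilon\qquad\text{and}\qquad|\widehat d-d|\le(5m+3\sigma)\varepsilon.$$

In particular, once $n\ge128\kappa\log(8/\delta)$, both errors are $O(\sqrt{\log(8/\delta)/n})$ with probability at least $1-\delta$. This recovers the rate in [1, §6.2], with different arm-dependent constants.

### 6.3 Planning and Regret Bound

Let $\widehat\mu_t$ be (2) with $(\widehat\gamma_k,\widehat\lambda_k)$ in place of $(\gamma_k,\lambda_k)$. In each episode $I$ after time $\tau$, EEP extends its past pulls so as to maximize $\sum_{t\in I}\widehat\mu_t$.

**Theorem 3.** *There is a constant $C$ such that, for all $T$, all $w\le T^{2/3}$ and all $\delta\in(0,1)$, EEP satisfies*

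$$\mathrm{Reg}^w(T)\le C\,T^{2/3}\sqrt{K\log(8K/\delta)}$$

*with probability at least $1-\delta$. Moreover,*

$$\mathbb E\,\mathrm{Reg}^w(T)\le C\,T^{2/3}\sqrt{K(1+\log 8K)}.$$

**Remark 3.** This implies the bound $O(K^{1/2}T^{2/3}\log T)$ of [1, §6.3], including its dependence on $K$. For $K\le T$ the implication is immediate. For $K>T$ that bound already follows from $\mathrm{Reg}^w(T)\le RT$.

## 7 Conclusions

Greedy play is optimal for identical arms because total satiation is an average of repetition counts over intervals, and cyclic play is balanced on every interval. The regret bound for EEP needs only scalar estimates, because each arm gives a one-dimensional regression. We have not optimized the constants, and we do not address whether another algorithm can improve on the exponent $2/3$ for this notion of regret.

## References

1. L. Leqi, F. Kılınç-Karzan, Z. C. Lipton and A. L. Montgomery. Rebounding bandits for modeling satiation effects. *NeurIPS*, 2021. arXiv:2011.06741.
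2. M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*, 2018.
3. T. Hwang, H. Choi, H. Ann and M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.
4. A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
5. M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy and Y. W. Teh. The Mondrian kernel. *UAI*, 2016. arXiv:1606.05241.
6. J. Hubbard. Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Phys. Rev. B* 17:494–505, 1978.
7. A. Sütő. Superimposed particles in 1D ground states. *J. Phys. A* 44:035205, 2011.
8. V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Ann. Probab.* 27:537–564, 1999.
9. B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18:1848–1869, 2008.
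10. A. Rantzer. Concentration bounds for single parameter adaptive control. *American Control Conference*, 2018.
11. R. A. González and C. R. Rojas. Finite sample deviation and variance bounds for first order autoregressive processes. arXiv:1910.08390, 2019.
12. C. Pike-Burke and S. Grünewälder. Recovering bandits. *NeurIPS*, 2019.

## Appendix A: Proof of Theorem 1

If $\lambda\gamma=0$, every sequence earns $Tb$. Assume $\lambda\gamma>0$.

**Greedy is cyclic.** For $t\le K$, exactly the unplayed arms have zero satiation. So greedy starts with $1,\dots,K$; another tie-breaking rule only relabels the arms.

Let $t>K$ and suppose play has been cyclic so far. The arm last pulled $r\in[K]$ steps ago has satiation $\gamma^r+\gamma^{r+K}+\cdots$, summed over exponents below $t$. By termwise comparison, the unique minimum is at $r=K$. Hence the cycle continues.

**Cyclic play is optimal.** Cut each gap between consecutive times independently with probability $1-\gamma$. This splits $[T]$ into random intervals, and times $i<j$ lie in the same interval with probability $\gamma^{j-i}$. Let $N_k(B)$ be the number of times a sequence $\pi$ pulls arm $k$ in the interval $B$. By (2),

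$$G_T(\pi)=Tb-\lambda\sum_{i<j}\gamma^{j-i}\,\mathbf 1\{\pi_i=\pi_j\}=Tb-\lambda\,\mathbb E\sum_{B}\sum_{k=1}^K\binom{N_k(B)}2,$$

where $B$ runs over the random intervals.

Subject to $\sum_kN_k=|B|$, the sum $\sum_k\binom{N_k}2$ is smallest when the counts differ by at most one. Indeed, if $N_k\ge N_l+2$, moving one unit from $k$ to $l$ lowers the sum, and counts that differ by at most one are unique up to order. Cyclic play has such counts in every interval. It therefore minimizes the double sum for every outcome of the cuts, and so maximizes $G_T$. ∎

## Appendix B: Proofs of Section 6

### B.1 Proof of Theorem 2

Set $y_j=(x_j-m)/\sigma$, so that $y_1=-m/\sigma$ and $y_{j+1}=\gamma y_j+\xi_j$. Let $\bar y,\bar\xi,V,M$ be the averages over $j\in[n]$ of $y_j,\ \xi_j,\ y_j^2,\ y_j\xi_j$, respectively. Substituting (5) into the formulas for the slope and intercept of a regression line gives

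$$\widehat\gamma-\gamma=\frac{M-\bar y\,\bar\xi}{V-\bar y^2},\qquad\widehat d-d=\sigma\bar\xi-(\widehat\gamma-\gamma)(m+\sigma\bar y).\tag{6}$$

We claim that each of the four inequalities

$$V\ge\tfrac14,\qquad|M|\le\tfrac\varepsilon2(V+1),\qquad|\bar y|\le\varepsilon,\qquad|\bar\xi|\le\varepsilon$$

fails with probability at most $2e^{-n\varepsilon^2/(8\kappa)}$.

The claim proves the theorem. When all four hold, $|M|\le\frac52\varepsilon V$ and $\varepsilon^2\le\varepsilon V\le V/4$. Then (6) gives

$$|\widehat\gamma-\gamma|\le\frac{\frac52\varepsilon V+\varepsilon V}{\frac34V}\le5\varepsilon,\qquad|\widehat d-d|\le\sigma\varepsilon+5\varepsilon\Big(m+\frac\sigma4\Big)\le(5m+3\sigma)\varepsilon.$$

Since $\kappa\ge1$ and $\varepsilon\le\frac14$, the following three estimates establish the claim.

**The average $V$.** Given the past, $y_{j+1}$ has density at most $1/\sqrt{2\pi}$. The conditional mean of $e^{-y_{j+1}^2}$ is therefore at most $\int e^{-y^2}dy/\sqrt{2\pi}=2^{-1/2}$. Iterating gives $\mathbb Ee^{-nV}\le2^{-(n-1)/2}$. By Markov's inequality,

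$$\mathbb P(V<\tfrac14)\le e^{n/4}\,2^{-(n-1)/2}\le2e^{-n/11}.$$

**The average $M$.** For either sign, $\exp(\pm\varepsilon y_j\xi_j-\varepsilon^2y_j^2/2)$ has conditional mean one given $\xi_1,\dots,\xi_{j-1}$. Hence $\mathbb E\exp(\pm\varepsilon nM-\varepsilon^2nV/2)=1$. Markov's inequality at level $e^{n\varepsilon^2/2}$ gives

$$\mathbb P\big(|M|>\tfrac\varepsilon2(V+1)\big)\le2e^{-n\varepsilon^2/2}.$$

**The averages $\bar y$ and $\bar\xi$.** By the recursion, $n\bar y$ is a linear combination of $y_1,\xi_1,\dots,\xi_{n-1}$ with coefficients in $[0,1/(1-\gamma)]$. So $\bar y$ is Gaussian with second moment at most $v:=\kappa/n$. The same is true of $\bar\xi$.

Any Gaussian $Z$ with $\mathbb EZ^2\le v$ satisfies $\mathbb P(|Z|>\varepsilon)\le2e^{-\varepsilon^2/(8v)}$. If $\varepsilon<2\sqrt v$, the right side exceeds one. Otherwise $|\mathbb EZ|\le\varepsilon/2$, and the usual Gaussian tail bound applies to the event $|Z-\mathbb EZ|>\varepsilon/2$. ∎

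### B.2 Proof of Theorem 3

If $K>T^{2/3}/4$, then $\mathrm{Reg}^w(T)\le RT\le2R\sqrt K\,T^{2/3}$ and we are done. Otherwise (4) gives

$$n\ge T^{2/3}/(2K)\ge2,\qquad\tau\le4T^{2/3}.$$

The first $\tau$ steps contribute at most $R\tau$ to the regret, so we may also assume $\tau<T$.

**Estimation Stage.** Define

$$\Delta_k=\sum_{h\ge1}\big|\widehat\lambda_k\widehat\gamma_k^{\,h}-\lambda_k\gamma_k^h\big|\in[0,\infty].$$

We show that there is $c_k>0$, depending only on $(\gamma_k,\lambda_k,\sigma_z)$, such that

$$\mathbb P\big(\min\{1,\Delta_k\}>\eta\big)\le8e^{-c_kn\eta^2}\qquad\text{for all }\eta>0.\tag{7}$$

Drop the index on the parameters. If $\lambda=0$, all $x_j$ vanish. Then $\widehat d=\widehat\lambda=\Delta_k=0$, and we take $c_k=1$.

If $\lambda>0$, let $q=(1+\gamma)/2$. Choose $\varepsilon_0\in(0,\frac14]$ with $5\varepsilon_0\le q-\gamma$, and also with $5\varepsilon_0<\gamma$ if $\gamma>0$. For $\varepsilon\le\varepsilon_0$, the event of Theorem 2 implies

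$$|\widehat\gamma|\le q\qquad\text{and}\qquad|\widehat\lambda\widehat\gamma-d|\le|\widehat d-d|.$$

For the second inequality, if $\gamma>0$ then $\widehat\gamma>0$, so $\widehat\lambda\widehat\gamma=|\widehat d|$, while $d\ge0$. If $\gamma=0$, then $d=0$ and $|\widehat\lambda\widehat\gamma|\le|\widehat d|$.

Using $|\widehat\gamma^{\,h}-\gamma^h|\le hq^{h-1}|\widehat\gamma-\gamma|$, we obtain on this event

$$\Delta_k=\sum_{h\ge0}\big|(\widehat\lambda\widehat\gamma)\,\widehat\gamma^{\,h}-d\gamma^h\big|\le\frac{|\widehat d-d|}{1-q}+\frac{d\,|\widehat\gamma-\gamma|}{(1-q)^2}\le L\varepsilon.$$

Here $L$ depends only on $(\gamma,\lambda,\sigma_z)$, and we may take $L\ge1/\varepsilon_0$. For $\eta\le1$, the choice $\varepsilon=\eta/L$ gives (7) with $c_k=1/(8\kappa L^2)$. For $\eta>1$, (7) is trivial.

Let $\Delta=\max_k\Delta_k$ and $c=\min_kc_k$. By (7) and a union bound, with probability at least $1-\delta$,

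$$\min\{1,\Delta\}\le\sqrt{\frac{\log(8K/\delta)}{cn}}\le T^{-1/3}\sqrt{\frac{2K\log(8K/\delta)}{c}}.\tag{8}$$

**Planning Stage.** The base rewards are known exactly, so (2) gives $|\widehat\mu_t(\pi')-\mu_t(\pi')|\le\Delta$ for every time $t$ and every sequence $\pi'$. In each episode $I$ after time $\tau$, EEP maximizes $\sum_{t\in I}\widehat\mu_t$ over the same sequences as in (3). That episode therefore contributes at most $2\Delta|I|$ to the regret. It also contributes at most $R|I|$. Hence

$$\mathrm{Reg}^w(T)\le R\tau+T\min\{R,2\Delta\}\le4RT^{2/3}+(R+2)\,T\min\{1,\Delta\}.$$

Together with (8), this proves the first assertion with $C=4R+(R+2)\sqrt{2/c}$.

Finally, let $W=\mathrm{Reg}^w(T)^2/(C^2KT^{4/3})$. The first assertion says that $\mathbb P(W>\log8K+s)\le e^{-s}$ for all $s>0$. Thus $\mathbb EW\le1+\log8K$, and the bound on the mean follows from $\mathbb E\sqrt W\le\sqrt{\mathbb EW}$. ∎
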